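# The Memory Cost of Decentralized Caching with Distinct Cache Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server delivers files from a library of $N$ files over a shared link to users whose caches may differ in capacity. In decentralized caching, each cache is filled without knowledge of the number of other users or of their capacities. We ask by what factor all caches must be enlarged so that one decentralized placement matches the optimal centralized worst-case delivery rate in every network, in the limit of large files. The factor is shown to lie between $h_N$ and $h_N+10$, where $h_N=1+1/2+\dots+1/N$. The lower bound holds for arbitrary coded placement. Every placement that treats the files separately, including that of the group-based scheme of Mohammadi Amiri, Yang and Gündüz, needs a factor of $N$. If the rate may exceed the centralized optimum by $\Delta$ files, with $2\le\Delta\le N$, the optimal factor is $\frac12\ln(N/\Delta)+O(1)$. If no excess is allowed, but the capacities are within a ratio $\sigma\le N$ of each other, it is $(\frac12+o(1))\ln\sigma$ as $\sigma\to\infty$.

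## I. Introduction

Storage at user terminals lets a network move traffic away from its busiest hours. In the model of Maddah-Ali and Niesen [1], caches are filled in a *placement phase*, before the demands are known. In the *delivery phase*, one broadcast message serves all the users. Its normalized length for the worst demand combination is the *delivery rate*.

A *centralized* placement is designed for a known network. A *decentralized* placement [2] must work with whichever users turn out to be active. For equal cache capacities, little is lost. The rates of the schemes in [1] and [2] are within a factor of $1.5$ [3], and decentralized caching is within a factor of $2.00884$ of the optimal rate [4].

For distinct capacities, Wang *et al.* [5] extended the scheme of [2], and reported a multiplicative gap of $12$ when there are at least as many files as users. Mohammadi Amiri, Yang and Gündüz [6] reduced the rate for the case of more users than files with their group-based decentralized (GBD) scheme. They also gave a lower bound, studied the effect of skewed capacities, and called for the remaining gap to be narrowed from both sides. Optimized uncoded placements and further lower bounds appear in [7]. The lower bounds in [5]–[7] make no use of decentralization.

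Centralized schemes have since been found to benefit from coding across files when capacities differ. Cao *et al.* [8] showed this for two users, and Ibrahim, Zewail and Yener [9] for more. A user with a large cache overhears what is sent to weaker users, and uses it to decode its own cache. The right code depends on how many weaker users there are, which a decentralized user does not know.

In this paper we determine the cost of this ignorance in memory. Let $c_N(\Delta)$ be the least factor by which all caches must be enlarged so that one decentralized placement comes within $\Delta$ files of the centralized optimum in every network. For asymptotically large files, we prove that
$$h_N\le c_N(0)\le h_N+10,$$
$$\tfrac12\ln\tfrac N\Delta-\tfrac32\le c_N(\Delta)\le\tfrac12\ln\tfrac N\Delta+22\qquad(2\le\Delta\le N).$$
The placements of [5]–[7] need a factor of $N$ for $\Delta=0$, whatever delivery is used. In this measure, the GBD scheme can therefore be improved from $N$ to $\ln N+O(1)$, and no further. The growth is caused by skewness. If capacities differ by a ratio of at most $\sigma\le N$, the factor for $\Delta=0$ is bounded for fixed $\sigma$, and is $(\frac12+o(1))\ln\sigma$ as $\sigma\to\infty$. To our knowledge, this dependence has not been identified before. The centralized optimum itself remains unknown, and the proofs do not require it.

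Several of our tools are borrowed. The lower bounds start from an entropy inequality of Yu, Maddah-Ali and Avestimehr [4], which was applied to unequal caches in [7]. The schemes use the delivery of [9], maximum distance separable coding within files as in [10], and the matching idea of ergodic interference alignment [11].

Section II gives the model. Section III presents the schemes and the lower bound, and Section IV evaluates them numerically. Section V concludes, and the longer proofs follow in the Appendices.

*Notations:* We write $[i:j]=\{i,\dots,j\}$, $Y_{[i:j]}=(Y_i,\dots,Y_j)$, $(x)^+=\max\{x,0\}$ and $h_N=\sum_{n=1}^N1/n$. Empty sums are zero.

## II. System Model

The library consists of $N$ independent files $W_{[1:N]}$, each uniform on $F$ bits. There are $K$ active users, and user $U_k$ has a cache $Z_k$ of at most $M_kF$ bits. We call $M_{[1:K]}$ the *profile*. No relation between $N$ and $K$ is assumed. A random variable $\Omega$, independent of the files, collects any private or common randomness.

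In the delivery phase, $U_k$ requests $W_{d_k}$. The server and the users then know $K$, the profile, the demands and $\Omega$. The server broadcasts a message $X$ of at most $RF$ bits, and $U_k$ decodes from $X$ and $Z_k$. The rate $R$ is *achievable* if the probability that some user errs, maximized over the demands, tends to zero as $F\to\infty$.

**Definition 1.** $R^*(M_{[1:K]})$ is the infimum of the achievable rates when the placement may depend on the whole profile. A *decentralized placement* $\phi$ specifies, for each $F$, caches
$$Z_k=\phi_k(W_{[1:N]},M_k,\Omega)$$
that depend neither on $K$ nor on the other users' capacities. The infimum of the rates achievable with $\phi$ is $R_\phi(M_{[1:K]})$.

The functions $\phi_k$ may be nonlinear, and may depend on the user's identity.

**Definition 2.** For $\Delta\ge0$, the *memory factor* $c_N(\Delta)$ is the infimum of the numbers $c$ for which some decentralized placement $\phi$ satisfies
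$$R_\phi(cM_1,\dots,cM_K)\le R^*(M_1,\dots,M_K)+\Delta\tag{1}$$
for all $K$ and all $M_{[1:K]}\in[0,N]^K$. For $\sigma\ge1$, $c_{N,\sigma}$ is defined in the same way with $\Delta=0$, but (1) is required only when $\max_kM_k\le\sigma\min_kM_k$.

From now on, "capacity" means the value $M_k$ on the right of (1). The decentralized user stores up to $c$ times as much.

## III. The Harmonic Decentralized Caching Scheme

We first fix the rate that the scheme will aim for. Order the users so that $M_1\le\dots\le M_K$. For indices up to $\min\{N,K\}$, define
$$\mu_j=\frac{M_j}{N-j+1},\qquad P_i=\sum_{j=1}^i\mu_j,\qquad G_s=\sum_{i=1}^sP_i,\qquad \Lambda_s=s-G_s .$$
Since $G_s=\sum_{j\le s}(s-j+1)\mu_j$, we have
$$S_s:=\sum_{j=1}^sM_j=(N-s)P_s+G_s.\tag{2}$$

**Lemma 1.** $R^*(M_{[1:K]})\ge\Lambda_s$ for every $s\in[0:\min\{N,K\}]$.

The proof is in Appendix A.

Our schemes are built from finite linear codes. Fix an integer $J\ge2$ and a power of two $q>J^2N!$. A *block* of length $L$ is a matrix $x\in\mathbb F_q^{N\times L}$ whose $n$th row is a piece of $W_n$. A *design* assigns a linear function of the block, the cache, to each *label* $u\in[1:J]$ and each capacity $M\in\{0,1/J,\dots,N\}$. It has *factor* $c$ if each such cache has at most $cML$ symbols.

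Whenever a design is used, the users have distinct labels and capacities on this grid. The design *achieves* rate $R$ for them if, for every demand combination, at most $RL$ linear functions of the block let each user decode its row without error. Appendix D turns designs into decentralized placements by letting each user draw a random label.

### A. Small Cache Capacities

**Example 1.** Let $N=2$, and consider a user of capacity $1$. If it is alone, caching half of each file gives rate $1/2$. If it shares the link with a user without a cache, caching $W_1\oplus W_2$ gives rate $1$. Up to $o(F)$, the first rate forces $I(W_1;Z)\ge F/2$, and the second forces $I(W_2;Z\mid W_1)\ge F$. A cache that serves both networks thus needs $h_2F=3F/2$ bits. Storing $W_1\oplus W_2$ and half of $W_1$ is enough. ∎

We now treat all profiles with $K\le N$ and $P_K\le1$. Let $L=JN!$. Choose Vandermonde vectors $v_{u,t}\in\mathbb F_q^L$, for $u\in[1:J]$ and $t\in[1:L]$, so that any $L$ of them are linearly independent. Choose distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_q$, and let $g_n=(\alpha_1^{n-1},\dots,\alpha_N^{n-1})$. A column $w\in\mathbb F_q^N$ is determined by $g_1w,\dots,g_nw$ together with any $N-n$ of its entries.

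**Placement phase:** A user with label $u$ and capacity $M$ stores
$$g_n\,x\,v_{u,t}\qquad\text{for all }n\in[1:N],\ t\in[1:L]\text{ with }nt\le ML.\tag{3}$$
These are at most $\sum_nML/n=h_NML$ symbols.

**Delivery phase:** We use the following *exchange step* from [9]. Suppose that $k$ of the $K\le N$ users each own a column $w$, and have cached $g_1w,\dots,g_{N-K+k}w$. The server picks $K-k$ distinct files that include those requested by the other $K-k$ users. It sends the corresponding entries of all $k$ columns, after which each owner knows its whole column. For each pair of owners $U_i,U_j$, with columns $w^i,w^j$, it then sends $w^j_{d_i}+w^i_{d_j}$. Every user obtains its entry of all $k$ columns from
$$k(K-k)+\tbinom k2=kK-k(k+1)/2$$
symbols. This saves $k(k+1)/2$ symbols compared with sending $K$ symbols per column.

Let $u_j$ be the label of $U_j$. The numbers $\mu_jL$ are nondecreasing integers. For each $t\in[1:\mu_KL]$, let $\ell$ be the least index with $t\le\mu_\ell L$. Every $j\ge\ell$ satisfies $(N-\ell+1)t\le M_jL$. By (3), the exchange step applies with owners $U_\ell,\dots,U_K$, where $U_j$ owns $xv_{u_j,t}$.

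User $U_j$ is an owner exactly when $t\le\mu_jL$. Hence $P_KL\le L$ vectors are used in total, and they are linearly independent. The server completes them to a basis of $\mathbb F_q^L$. For each added vector $v$, it sends the $K$ requested entries of $xv$.

**Delivery rate analysis:** The step for $t$ saves $\sum_{j=\ell}^K(K-j+1)$ symbols. The total saving is $\sum_j(K-j+1)\mu_jL=G_KL$. This proves the following.

**Lemma 2.** The design (3) has factor $h_N$. It achieves $\Lambda_K$ whenever $K\le N$ and $P_K\le1$.

### B. Arbitrary Cache Capacities

To serve the remaining users, however many there are, we add a second kind of cache. Suppose that each $U_k$ happens to hold $a_kx_0$ and $(a_k+e_{d_k})x_1$. Here $x_0,x_1$ are columns, $a_k$ is a row vector, and $e_n$ is the $n$th unit row vector. From $x_0+x_1$, every user can compute its own entry of $x_1$, and then of $x_0$. This is the pairing used in ergodic interference alignment [11], with cache coefficients in place of channel gains. We arrange for suitable partners to exist for every demand combination.

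**Placement phase:** Fix positive integers $\lambda$ and $b_{\max}$. A *frame* is an $N\times\lambda$ piece of the library. A *type* is a tuple $T=(T_1,\dots,T_J)$ of linear maps $\mathbb F_q^{N\times\lambda}\to\mathbb F_q^{b_{\max}}$. A block consists of $(b_{\max}+1)!$ frames of every type. For each frame $x$, of type $T$, a user with label $u$ stores the first $b$ coordinates of $T_ux$. We call this an *alignment cache of height* $b\le b_{\max}$.

**Delivery phase:** The server groups the frames as follows, and sends the sum of each group.

**Lemma 3.** Let $U_k$ have height $b_k$. Fix the demands and an integer $D\in[0:b_{\max}]$. The frames can be partitioned into groups $(x_0,\dots,x_D)$ with the following property. From its cache and $x_0+\dots+x_D$, user $U_k$ can compute the first $\min\{b_k,D\lambda\}$ symbols of the concatenation of rows $d_k$ of $x_1,\dots,x_D$.

*Proof.* Define types $E^0=0,E^1,\dots,E^D$. For $t\ge1$, the map $E^t_{u_k}$ copies row $d_k$ of a frame to coordinates $(t-1)\lambda+1,\dots,t\lambda$, discards coordinates beyond $b_{\max}$, and is zero elsewhere. Components for unused labels are zero.

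Split the frames of each type into $D+1$ equal classes, numbered $0,\dots,D$. For each $T$ and $r$, form a group by letting $x_t$ be the $r$th frame in class $t$ of type $T+E^t$. Translation by $E^t$ permutes the types, so the groups form a partition. User $U_k$ knows the first $b_k$ coordinates of
$$\sum_{t=0}^D(T_{u_k}+E^t_{u_k})x_t-T_{u_k}\sum_{t=0}^Dx_t=\sum_{t=1}^DE^t_{u_k}x_t.\qquad∎$$

**Delivery rate analysis:** Call a set of users *light* if its profile has $K\le N$ and $P_K\le1/2$. The next lemma reduces every network to its light part. The sums sent for the strong users also help the weak ones. Either this help pays for the sums, or the strong users have enough memory to decode almost every frame in full.

**Lemma 4.** For every design with factor $c$, there is a design with factor $c+10$ and the following property. Take any users with $M_1\le\dots\le M_K$, and any $\Delta\ge0$. Let $s\ge0$ be the largest index for which $U_{[1:s]}$ is light. If the first design achieves $\Lambda_a+\Delta$ for $U_{[1:a]}$, for every $a\in[1:s]$, then the second achieves $\Lambda_s+\Delta+N/J$ for $U_{[1:K]}$.

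If some excess rate is tolerated, alignment caches of varying heights can replace (3) at a lower cost.

**Lemma 5.** For every integer $\beta\ge1$, there is a design with factor $12+\ln\beta$ that achieves
$$\Lambda_K+\min\{1,8M_K\}\Big(1+\frac N{8\beta^2}\Big)\tag{4}$$
for every light set of users. A quarter of its columns appear in no cache, and (4) includes $K$ symbols for each of them.

Lemmas 4 and 5 are proved in Appendices B and C. They lead to the following theorem, proved in Appendix D.

**Theorem 1.** For every $N$:

(a) $c_N(0)\le h_N+10$.

(b) $c_N(\Delta)\le\frac12\ln(N/\Delta)+22$ for $2\le\Delta\le N$.

(c) $c_{N,\sigma}\le\frac12\ln\sigma+98$ for $1\le\sigma\le N$.

**Comparison with the state-of-the-art:** Call a placement *file-wise* if each cache has the form $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,n}$ is a function of $W_n$ and $\Omega$. This covers the uncoded placements of [2], [5]–[7], as well as coding within files. The following is proved in Appendix E.

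**Proposition 1.** If a file-wise placement satisfies (1) for all profiles, with $0\le\Delta<N/4$, then $c\ge N/(8\Delta+2)$. For $\Delta=0$, it needs $c\ge N$.

Thus no change to the delivery phase of the GBD scheme can give a logarithmic factor. The scheme of [9] does code across files, but each of its caches is designed using the capacities of all the weaker users.

### C. Lower Bound on the Memory Factor

The next theorem shows that the leading terms in Theorem 1 are optimal among all decentralized placements.

**Theorem 2.** For every $\Delta\ge0$ and $k\in[1:N]$,
$$c_N(\Delta)\ge\sum_{n=k}^N\Big(\frac1n-\frac{2\Delta}{k(k+1)}\Big)^+.\tag{5}$$
Moreover:

(a) $c_N(0)\ge h_N$.

(b) $c_N(\Delta)\ge\frac12\ln(N/\Delta)-\frac32$ for $1/N\le\Delta\le N$.

(c) $c_{N,\sigma}+\frac12\ln c_{N,\sigma}\ge\frac12\ln\sigma-\frac32$ for $1\le\sigma\le N$.

*Proof.* See Appendix E. ∎

**Remark 1.** The proof uses networks with at most $N$ users, and adding users of capacity $N$ does not affect it. Hence (5), (a) and (b) also hold when the number of users is a fixed and known $K>N$.

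**Remark 2.** The networks used for (a) satisfy $K\le N$ and $P_K\le1$. On this class the factor is exactly $h_N$. To see the upper bound, apply Lemmas 1 and 2 and the conversion in Appendix D, rounding capacities down instead of up. This keeps $P_K\le1$ and changes $\Lambda_K$ by $o(1)$.

## IV. Numerical Results

Table I evaluates the bounds for $\Delta=0$, rounded outward. The guarantee of Theorem 1(a) is below the requirement for file-wise placement for every $N\ge14$.

**Table I.** Memory factor needed to match the centralized optimum.

| $N$ | 30 | 50 | $10^3$ | $10^6$ |
|---|---|---|---|---|
| Any placement, at least | 3.99 | 4.49 | 7.48 | 14.39 |
| Proposed scheme, at most | 14.00 | 14.50 | 17.49 | 24.40 |
| GBD placement, at least | 30 | 50 | $10^3$ | $10^6$ |

Theorem 2 also limits what is possible without extra memory. For $N=1000$, $k=240$ and $\Delta=16$, the right side of (5) is at least
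$$\ln\frac{1001}{240}-\frac{761\cdot32}{240\cdot241}>1.007.$$
So at unchanged capacities, every decentralized placement loses more than 16 files to the centralized optimum on some profile. By Theorem 2(b), the worst-case loss grows linearly in $N$ for every fixed factor $c$.

## V. Conclusions

We have shown that matching the centralized optimum without knowing the other users' capacities costs a factor of $\ln N+O(1)$ in memory, whereas file-wise placement costs a factor of $N$. In particular, for $N\ge2$, no single decentralized placement can meet a centralized lower bound on all profiles at unchanged capacities.

The additive constants have not been optimized, and those in Theorem 1(b) and (c) make these parts of asymptotic interest only. The alignment caches also require very large files. For $0<\Delta<2$, monotonicity places $c_N(\Delta)$ between $\frac12\ln N-O(1)$ and $\ln N+O(1)$, but we have not determined its leading term throughout this range.

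## Appendix A: Proof of Lemma 1

We first recall the inequality of [4, Lemma 2]. Take any $s$ users, in any order, with caches $Z_1,\dots,Z_s$. Let them request distinct files $r_1,\dots,r_s$, and put $V_i=(\Omega,Z_{[1:i]},W_{r_1},\dots,W_{r_{i-1}})$. Fano's inequality gives
$$H(X\mid V_i)\ge H(W_{r_i}\mid V_i)-o(F)+H(X\mid V_i,W_{r_i}).$$
The last term is at least $H(X\mid V_{i+1})$ for $i<s$, and is nonnegative for $i=s$. Therefore
$$R\ge s-\frac1F\sum_{i=1}^sI(W_{r_i};Z_{[1:i]}\mid W_{r_1},\dots,W_{r_{i-1}},\Omega)-o(1).\tag{6}$$

Apply (6) to $U_1,\dots,U_s$, and average over all orderings $(r_1,\dots,r_N)$ of the files. Let $\gamma_iF$ be the average of the $i$th mutual information. Let $\zeta_iF$ be the average of $H(Z_{[1:i]}\mid W_{r_1},\dots,W_{r_{i-1}},\Omega)$.

The $N-i+1$ files outside the conditioning are independent. Their individual mutual informations with $Z_{[1:i]}$ therefore sum to at most its conditional entropy, which gives $\gamma_i\le\zeta_i/(N-i+1)$. We also have $\zeta_1\le M_1$ and $\zeta_{i+1}\le\zeta_i-\gamma_i+M_{i+1}$. With $\Gamma_i=\gamma_1+\dots+\gamma_i$, it follows that $\zeta_i\le S_i-\Gamma_{i-1}$, and so
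$$\Gamma_i\le\Gamma_{i-1}+\frac{S_i-\Gamma_{i-1}}{N-i+1}.$$
The right side is nondecreasing in $\Gamma_{i-1}$. By (2), $S_i-G_{i-1}=(N-i+1)P_i$. Thus $\Gamma_{i-1}\le G_{i-1}$ implies $\Gamma_i\le G_i$. By induction $\Gamma_s\le G_s$, and (6) gives $R\ge\Lambda_s-o(1)$. ∎

## Appendix B: Proof of Lemma 4

Let the given design have block length $L$, and call its blocks *cells*. Form frames of $J$ cells, so that $\lambda=JL$, and take $b_{\max}=10N\lambda$. A user of capacity $M$ stores its original cache of every cell, and an alignment cache of height $10M\lambda$. The factor is $c+10$.

If $s=K$, the original delivery suffices. Assume $s<K$, and put
$$n=N-s,\qquad A=N-\Lambda_s=n+G_s.$$

*Case 1: $5S_s\ge2A$.* Define the integers
$$t_k=10JM_k,\qquad\theta=t_{s+1},\qquad D=\lceil\theta/J\rceil,\qquad B=(D+1)J.$$
Group the frames by Lemma 3. A group has $B$ cells, and $B-\theta\le2J$. Number the cells of $x_1,\dots,x_D$ from $1$ to $DJ$.

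The server sends the sum of the group, and sends the cells numbered above $\theta$ in full. This takes $N(B-\theta)L$ symbols. By Lemma 3, $U_k$ now knows its row of every cell $\tau\le\min\{t_k,\theta\}$.

For $\tau\in[1:\theta]$, the users still missing their row of cell $\tau$ are those with $t_k<\tau$. They form a set $U_{[1:a(\tau)]}$ with $a(\tau)\le s$, and the server serves them with the original design. Every user then knows its row of $x_1,\dots,x_D$, and obtains its row of $x_0$ from the sum.

Each $i\le s$ satisfies $i\le a(\tau)$ for exactly $\theta-t_i$ values of $\tau$. Recall that $\Lambda_a=\sum_{i\le a}(1-P_i)$ and that $P_i\le1/2$ for $i\le s$. In units of $L$ symbols, the cost of a group is at most
$$
\begin{aligned}
N(B-\theta)+\sum_{\tau=1}^\theta(\Lambda_{a(\tau)}+\Delta)
&=B\Lambda_s+(B-\theta)A+\theta\Delta-\sum_{i=1}^st_i(1-P_i)\\
&\le B(\Lambda_s+\Delta)+2JA-5JS_s\\
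&\le B(\Lambda_s+\Delta).
\end{aligned}
$$

*Case 2: $5S_s<2A$.* By (2), this condition reads $3G_s<n(2-5P_s)$. In particular $n>0$, so $s<\min\{N,K\}$. The maximality of $s$ gives $P_s+M_{s+1}/n>1/2$. Hence
$$10M_{s+1}>n+2n(2-5P_s)>n+6G_s\ge A.$$
Let $b=10M_{s+1}\lambda$, an integer larger than $A\lambda$.

The server serves $U_{[1:s]}$ in every cell with the original design. This applies the same linear map, of rank at most $(\Lambda_s+\Delta)\lambda$, to every frame. If its rank is below $N\lambda-b$, the server appends linear functions until that rank is reached. Since $N\lambda-b<\Lambda_s\lambda$, the rate remains at most $\Lambda_s+\Delta$. The kernel $\mathcal K$ of the resulting map has dimension at most $b$.

Each user $U_k$ with $k>s$ has height at least $b$. For a uniformly chosen frame, the first $b$ coordinates of $T_{u_k}$ form a uniformly distributed linear map. By a union bound over the lines of $\mathcal K$, this map fails to be injective on $\mathcal K$ with probability at most
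$$\frac{q^b-1}{q-1}\,q^{-b}<\frac1{q-1}.$$
Whenever it is injective on $\mathcal K$, the user recovers the entire frame. Since $K\le J$, the fraction of frames on which some user fails is at most $J/(q-1)\le1/J$. Sending these frames in full adds at most $N/J$ to the rate. ∎

## Appendix C: Proof of Lemma 5

*Placement.* Let $\eta=1/(8\beta)$. For $(y,z)\in(0,1]^2$, define
$$\hat y=\min\{\max\{y,\eta\},\tfrac18\},\qquad
m(M,z)=\begin{cases}\max\{M,\frac18\},&z\le8M,\\0,&z>8M.\end{cases}$$
The function $m$ is nondecreasing in $M$, and satisfies $m\le M+\frac18$ and $\int_0^1m\,dz=M$. The coordinate $z$ arranges the small caches in layers, in the spirit of [12].

At $(y,z)$, a user of capacity $M$ is given height $\lceil m(M,z)/\hat y\rceil$ if $y\le3/4$, and height $0$ otherwise. Up to a null set, the square splits into finitely many rectangles of rational area on which the heights of all grid capacities are constant. We take $y=3/4$ as one of the dividing lines. Give each rectangle a share of the columns equal to its area. On these columns, use alignment caches with $\lambda=1$, $b_{\max}=8\beta N$ and the stated heights. A sufficiently divisible block length makes this possible.

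The average height of a user is at most
$$M\int_0^{3/4}\frac{dy}{\hat y}+\frac34\cdot8M=M(1+\ln\beta+5)+6M,$$
so the factor is $12+\ln\beta$.

*Delivery.* Any column can be served with $K$ symbols. Suppose that the heights $D_1\le\dots\le D_K$ on a rectangle satisfy
$$\sum_{j\le i}(1+D_j)\ge N\tag{7}$$
for some $i$. Apply Lemma 3 with $D=D_i$, and send each user its missing entries of $x_1,\dots,x_D$ directly. The cost per column is
$$\frac{N+\sum_{j\le i}(D-D_j)}{D+1}=i+\frac{N-\sum_{j\le i}(1+D_j)}{D+1}\le i.$$

Fix $z$. Put $m_j=m(M_j,z)$ and $p_i=\sum_{j\le i}m_j/(N-j+1)$. Since $\sum_{j\le i}m_j\ge(N-i+1)p_i$, condition (7) holds whenever $y\le3/4$ and $\hat y\le p_i$. The $p_i$ are nondecreasing, so for $y\le3/4$ the cost is at most $1+K-|\{i:\hat y\le p_i\}|$. Averaged over $y\in(0,1]$, it is at most $1+K-\sum_if(p_i)$, where
$$f(p)=\begin{cases}0,&p<\eta,\\p,&\eta\le p<1/8,\\3/4,&p\ge1/8.\end{cases}$$

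We next bound $\sum_i(p_i-f(p_i))$. Every positive $p_i$ exceeds $p_{i-1}$ by at least $1/(8N)$. Hence at most $8N\eta$ indices have $0<p_i<\eta$. Together they contribute at most $8N\eta^2=N/(8\beta^2)$.

The indices with $p_i\ge1/8$, if there are any, form an interval $[i_0:K]$. Since $p_{i_0-1}<1/8$, $m_j\le M_j+1/8$ and $P_K\le1/2$, they satisfy
$$p_i\le\frac18+\frac12+\frac18\sum_{j=i_0}^i\frac1{N-j+1}.$$
Since $K\le N$,
$$\sum_{i=i_0}^K\sum_{j=i_0}^i\frac1{N-j+1}=\sum_{j=i_0}^K\frac{K-j+1}{N-j+1}\le K-i_0+1.$$
The average of these $p_i$ is therefore at most $3/4$, and their total contribution is nonpositive.

The cost at $z$ is thus at most $\sum_i(1-p_i)+1+N/(8\beta^2)$. For $z>8M_K$, all the $p_i$ vanish, and the cost is at most $K=\sum_i(1-p_i)$. Integrating over $z$ and using $\int_0^1p_i\,dz=P_i$ gives (4). ∎

## Appendix D: Proof of Theorem 1

*From designs to placements.* Drawing one of a list of prepared caches at random is a standard way to decentralize a scheme; see, e.g., [13]. Suppose that a design with factor $c$ is given for every $J$, and let $c'>c$. Let $J=J(F)$ tend to infinity so slowly that a block has $o(F)$ bits. Cut the library into blocks, and send the remainder uncoded.

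A user with $c'MF$ bits of memory, where $M\le N$, draws a uniform label and rounds $M$ up to the grid. It stores the corresponding cache of every block if this fits, and nothing otherwise. Larger memories are treated as if $M=N$. For each fixed $M$, including $M=0$, the cache fits for all large $F$. This placement is decentralized.

For a fixed profile, two labels coincide with probability at most $K^2/J\to0$. Rounding up cannot increase $R^*$. Hence (1) holds with factor $c'$ whenever the designs achieve $R^*+\Delta+N/J$ on the rounded profiles.

By Lemmas 1 and 4, it now suffices to find designs that achieve $\Lambda_K+\Delta$ for light sets, and then to add $10$ to their factor.

*Part (a).* Use Lemma 2.

*Part (b).* Use Lemma 5 with $\beta=\lfloor\sqrt{N/\Delta}\rfloor\ge\frac12\sqrt{N/\Delta}$. The excess in (4) is at most $1+\Delta/2\le\Delta$.

*Part (c).* For $N<32$ this follows from (a), so let $N\ge32$. For large $J$, the rounded profile has largest capacity at most $1.05\sigma$ times the smallest, and so does each of its initial segments. It therefore suffices to achieve $\Lambda_K$ for light sets with $M_K\le1.05\sigma M_1$.

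On a block whose length is a suitable common multiple, each user stores three caches. Here $L=JN!$.

1. The symbols in (3) with $t\le2ML/N$, for every piece $x$ of length $L$. This has factor $2$.
2. The cache of Lemma 5 with $\beta=\lceil2\sqrt\sigma\rceil\le3\sqrt\sigma$.
3. The full columns $xv_{u,t}$ with $t\le\min\{1,288M/N\}L$, for every piece $x$ of length $L$ in the quarter left unused by the second cache. This has factor $288/4=72$.

If $K\le N/2$, then $\mu_j\le2M_j/N$. The first cache then contains everything used in the delivery of Lemma 2, and $\Lambda_K$ is achieved.

If $K>N/2$, use the delivery of Lemma 5. Its excess is at most $1+N/32\le N/16$. Since $\sigma\le N$, the excess is also at most
$$8.4\,\sigma M_1\Big(1+\frac N{32\sigma}\Big)\le9NM_1.$$
Let $\rho=\min\{288M_1/N,\,1/K\}$, so that $\rho L$ is an integer. On each piece of the unused quarter, apply the exchange step with all $K$ users as owners, once for each $t\le\rho L$. This uses $K\rho L\le L$ independent vectors, which are completed to a basis as before. The rate falls by
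$$\frac14\,\rho\,\frac{K(K+1)}2\ge\min\Big\{9NM_1,\frac N{16}\Big\},$$
which cancels the excess.

The total factor is at most $2+(12+\ln3+\frac12\ln\sigma)+72+10<\frac12\ln\sigma+98$. ∎

## Appendix E: Proofs of Theorem 2 and Proposition 1

For $1\le k\le n\le N$, let the network $\mathcal T(k,n)$ consist of users $U_1,\dots,U_k$ of capacity $1$ and $N-n$ further users of capacity $0$. It has $K=N-n+k\le N$ users.

A centralized scheme can use blocks of $n$ columns, and let $U_i$ store $g_1w,\dots,g_nw$ for the $i$th column $w$. Since $N-K+k=n$, one exchange step gives
$$R^*\le K-\frac{k(k+1)}{2n}.\tag{8}$$

*Proof of (5).* Fix $k$, and let $\phi$ satisfy (1) on $\mathcal T(k,n)$ for all $n\in[k:N]$. Because $\phi$ is decentralized, the caches $Z_1,\dots,Z_k$ are the same in all these networks. Define
$$I_{i,r}=\frac1F\,I(W_r;Z_{[1:i]}\mid W_{[1:r-1]},\Omega).$$
The chain rule gives
$$\sum_{r=1}^NI_{i,r}\le\frac1F\,H(Z_{[1:i]})\le ic.\tag{9}$$

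In $\mathcal T(k,n)$, let the users without caches request files $1,\dots,N-n$, and let $U_i$ request file $N-n+i$. Apply (6) with the users without caches listed first. This gives $R\ge K-\sum_{i=1}^kI_{i,N-n+i}-o(1)$. By (1) and (8), for any $\varepsilon>0$ and all large $F$,
$$\sum_{i=1}^kI_{i,N-n+i}\ge\Big(\frac{k(k+1)}{2n}-\Delta\Big)^+-\varepsilon,\qquad n\in[k:N].$$
Sum over $n$. For each $i$ the indices $N-n+i$ are distinct, so by (9) the left sides add up to at most $ck(k+1)/2$. Letting $\varepsilon\to0$ proves (5).

*Part (a).* Take $k=1$ and $\Delta=0$.

*Part (b).* Let $\xi=\sqrt{N\Delta}\ge1$, so that $\frac12\ln(N/\Delta)=\ln(N/\xi)$. If $2\xi>N$, the claimed bound is negative. Otherwise take $k=\lfloor2\xi\rfloor\in[2:N]$. Then $k(k+1)\ge\frac23(k+1)^2>\frac83\xi^2$, and the right side of (5) is at least
$$\ln\frac Nk-\frac{2\xi^2}{k(k+1)}\ge\ln\frac N\xi-\ln2-\frac34>\ln\frac N\xi-\frac32.$$

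*Part (c).* Let $\phi$ and $c$ satisfy (1), with $\Delta=0$, for all profiles whose capacities are within a ratio $\sigma$. A single user of capacity $1$ has $R^*\le1-1/N$, so Lemma 1 forces $c\ge1$. If $c>\sigma$, the claimed inequality is immediate. Otherwise $\Delta'=cN/\sigma$ lies in $[1,N]$.

In each $\mathcal T(k,n)$, raise the zero capacities to $1/\sigma$. The new profile is admissible, and (8) still holds. Under $\phi$, these users store at most $\Delta'F$ bits in total. Appending their caches to the broadcast gives a code for $\mathcal T(k,n)$ with the same $Z_1,\dots,Z_k$ and a rate larger by at most $\Delta'$. The proofs of (5) and (b) therefore apply with $\Delta'$, and give
$$c\ge\tfrac12\ln(\sigma/c)-\tfrac32.$$
Taking the infimum over $c$ proves (c). ∎

*Proof of Proposition 1.* Consider $\mathcal T(n,n)$, which has $N$ users. For a file-wise placement, the parts of a cache are independent given $\Omega$. Hence $\sum_rH(Z_{j,r}\mid\Omega)\le cF$. Also, given $\Omega$ and any other files, the mutual information between $W_r$ and $Z_{[1:i]}$ is at most $\sum_{j\le i}H(Z_{j,r}\mid\Omega)$.

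Apply (6) with the users without caches listed first, and average over the orderings of the files. This gives
$$R_\phi\ge N-\frac{cn(n+1)}{2N}.$$
Comparing with (1) and (8), we obtain
$$c\ge\frac Nn\Big(1-\frac{2\Delta}{n+1}\Big).$$
For $\Delta=0$, take $n=1$ to get $c\ge N$. In general, take $n=\lfloor4\Delta\rfloor+1\le N$ to get $c\ge N/(2n)\ge N/(8\Delta+2)$. ∎
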